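# Exploration in Constrained MDPs with One Constraint Observed per Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained Markov decision process (CMDP), the known algorithms whose guarantees forbid cancellations between episodes estimate every constraint at every state-action pair. We show that this is unnecessary. Consider an unknown CMDP with $S$ states, $A$ actions, horizon $H$ and $I$ constraints, where in each episode the agent observes only one constraint of its choice. We give an algorithm whose regret and constraint violation over $K$ episodes, both counted without cancellations, are $\widetilde O(H\sqrt{(SAH+I)K})$, plus a lower order term that does not depend on $I$. It plays Markov policies and needs no Slater point. More generally, if the agent observes one of $G$ groups of $m$ constraints per episode, the rate is $H\sqrt{(SAH+G\log(1+m))K}$ up to logarithmic factors. A matching lower bound holds even when cancellations are allowed.

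## 1 Introduction

An agent in a CMDP minimizes one expected cost while keeping $I$ other expected costs below given thresholds. Efroni, Mannor and Pirotta (2020) analyzed two ways of learning in this model. Optimistic linear programming controls the sum of the positive errors of the episodes. Lagrangian methods are cheaper, but their analysis controls only the signed sum, in which a cautious episode can pay for an unsafe one. That paper closed by asking for a better understanding of the trade-off between the cost of an algorithm and the strength of its guarantee.

We study this trade-off in terms of the information that the two approaches use. The linear program needs the whole $I\times SAH$ matrix of constraint costs. A Lagrangian policy update needs only a weighted sum of its rows, and this sum can be sampled by looking at a single constraint. The difference matters when each constraint requires its own measurement or human review. If one constraint can be checked per episode, estimating the matrix multiplies the cost of exploration by $I$. Sampling avoids that factor in matrix games, but there it certifies only the average of the iterates. Is estimating the matrix the price of forbidding cancellations?

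**Objective and Contributions.** We show that it is not, and we determine the minimax rate.

- **Upper bound.** `Audit-CMDP` observes one constraint per episode and has cancellation-free regret and violation with leading term $\widetilde O(H\sqrt{(SAH+I)K})$ (Theorem 2). The costs of exploring and of checking the constraints add up. In particular, up to $SAH$ constraints can be handled at the minimax rate of an unconstrained MDP.
- **Lower bounds.** This rate is optimal up to logarithmic factors, also for signed regret (Theorem 3). If the constraints are checked on a schedule fixed in advance, the product $AI$ cannot be avoided (Proposition 4).
- **Method.** We anchor mirror descent to its iterates from $1,2,4,\dots$ rounds earlier. At a logarithmic cost in regret, this makes the policy move slowly on every time scale. A multiscale estimator can then follow all $I$ constraint values of the *current* policy, for about the cost of evaluating one fixed policy.

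| Algorithm | Constraints seen per episode | Type | Constraint regret, leading term |
|---|---|---|---|
| `OptCMDP` | all | $\mathrm{Reg}_+$ | $\sqrt{SA\mathcal NH^4K}$ |
| `OptDual-CMDP` | all | $\mathrm{Reg}$ | $(1+1/\rho)\sqrt{ISA\mathcal NH^4K}$ |
| `Audit-CMDP` | one | $\mathrm{Reg}_+$ | $H\sqrt{(SAH+I)K}$ |
| `Audit-CMDP` | one of $G$ groups of size $m$ | $\mathrm{Reg}_+$ | $H\sqrt{(SAH+G\log(1+m))K}$ |

*Table 1. The first two rows are from Efroni et al. (2020), with the dependence on $A$ written out. There $\mathcal N\le S$ is the largest support of a transition and $\rho$ is a Slater parameter. The last two rows also bound the optimality regret.*

### 1.1 Related Work

Cancellation-free guarantees for Lagrangian-type methods were obtained by Müller et al. (2023, 2024) and Stradi et al. (2025). Zhou (2026) treats linear CMDPs with one constraint and no Slater point. Brantley et al. (2020) explain why the usual analysis of a CMDP loses a factor $\sqrt S$. Liu et al. (2025) remove it for a single constraint, using mixture policies and signed regret. In all these works every constraint is known or observed in every episode. For unconstrained adversarial MDPs, the factor $\sqrt S$ was removed by Tiapkin et al. (2025) and, under bandit feedback, by Li and Tsuchiya (2026).

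The closest precedents for an additive rate are the sublinear algorithms for matrix games of Grigoriadis and Khachiyan (1995) and Clarkson et al. (2012). They return a good average and may query any entry. Our agent is charged for every policy that it executes, and it does not know the dynamics. We know of no earlier additive bound without cancellations, even for $H=1$.

We borrow several tools:

- Mirror descent over plausible occupancy measures is due to Rosenberg and Mansour (2019). Upper occupancy bounds are from Jin et al. (2020), and the log-barrier on this set is from Lee et al. (2020). The total variance argument follows Azar et al. (2017).
- Estimation through differences underlies multilevel Monte Carlo (Giles, 2008) and variance-reduced policy gradients (Papini et al., 2018). Our importance weights are the balance heuristic of Veach and Guibas (1995).
- Pulling iterates towards older ones is the idea of Lookahead (Zhang et al., 2019), which Chavdarova et al. (2021) use to damp oscillations in games.
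- Our outer loop is the inexact secant level-set method of Aravkin et al. (2019).

## 2 Preliminaries

### 2.1 Finite-Horizon Constrained MDPs

Every episode starts at $s_1$ and ends in a terminal state after $H$ steps. Let $X$ be the set of triples $x=(h,s,a)$, where only $s=s_1$ is included for $h=1$. The triples with a given $h$ form a *layer*. Put $N=SAH\ge|X|$. The transition kernel $p(\cdot|x)$ is unknown.

A randomized Markov policy $\pi$ has occupancy measure $q^\pi(p)\in[0,1]^X$, whose entry at $x$ is the probability of visiting $x$. These measures form a polytope $\mathcal Q$. The unknown mean costs are $d_0,d_1,\dots,d_I\in[0,1]^X$, where $d_0=c$ is the objective. Given thresholds $\alpha_i\in[0,H]$, let

$$V^\star=\min\{\langle c,q\rangle:\ q\in\mathcal Q,\ \langle d_i,q\rangle\le\alpha_i\ \ \forall i\in[I]\}.$$

**Assumption 1 (Feasibility).** Some policy satisfies all the constraints.

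### 2.2 The Learning Problem

The constraints are partitioned into $G$ known groups of size at most $m$. Before episode $k$, the agent chooses a Markov policy $\pi^k$ and one group to *inspect*. It observes its trajectory and, along it, the objective costs and the costs of that group. The case $G=I$, $m=1$ is one constraint per episode. The case $G=1$ is the feedback of Efroni et al. (2020).

The costs of an episode come from a random table $D_i(x)\in[0,1]$ with mean $d_i(x)$. A fresh table is drawn from a fixed law in each episode, independently of everything else. Its entries may be dependent.

With $q^k=q^{\pi^k}(p)$, the cancellation-free regrets are

$$\mathrm{Reg}_+(K;c)=\sum_{k=1}^K[\langle c,q^k\rangle-V^\star]_+,\qquad \mathrm{Reg}_+(K;d)=\max_{i\in[I]}\sum_{k=1}^K[\langle d_i,q^k\rangle-\alpha_i]_+ .$$

The signed regrets $\mathrm{Reg}(K;c)$ and $\mathrm{Reg}(K;d)$ omit the positive parts. For a *level* $v\in\mathbb R$, set $\alpha_0=v$ and define

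$$F_v(q)=\max_{0\le i\le I}\big(\langle d_i,q\rangle-\alpha_i\big),\qquad \omega(v)=\min_{q\in\mathcal Q}F_v(q).$$

Every $q\in\mathcal Q$ is either infeasible or has cost at least $V^\star$, so $F_{V^\star}(q)\ge0$. Hence all four regrets are at most

$$\mathrm{Gap}(K):=\sum_{k=1}^KF_{V^\star}(q^k).$$

This quantity charges each episode for its own worst constraint.

### 2.3 Notations and Definitions

For nonnegative vectors, let $\mathrm{Hel}(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For positive occupancy measures, let

$$\mathrm{KL}(z,z')=\sum_xz\log\frac z{z'},\qquad \mathrm{LB}(z,z')=\sum_x\Big(\frac z{z'}-1-\log\frac z{z'}\Big).$$

The map $\mathrm{clip}_\gamma$ projects onto $[-\gamma,\gamma]$. The notation $O(\cdot)$ hides absolute constants. The notation $\widetilde O(\cdot)$ also hides powers of $\log(SAHK/\delta)$, but never $\log I$.

Given $K$ and $\delta\in(0,1)$, we use the parameters

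$$L=\lceil\log_2K\rceil+1,\quad \iota=\log\frac{10NSK^2}\delta,\quad \iota'=\iota+\log(I+1),\quad \kappa=4L+14,$$

$$\gamma=\frac H{\sqrt{NK}},\quad \gamma'=H\sqrt{\frac G{K\iota'}},\quad \frac1\eta=42\kappa^2H^2+H\sqrt{\frac KN},\quad \mu=\frac{2^{13}\kappa H}\gamma+\frac{64GH}{\gamma'},$$

$$\Lambda=H\sqrt{NK}+H\sqrt{GK\iota'}+S^2AH^3(SA+H),\qquad R=C\iota^5\Lambda .$$

Here $C$ is a sufficiently large absolute constant. Note that $L\le\iota$.

## 3 Tracking the Current Policy

The algorithm consists of *runs*. A run minimizes $F_v$ for a fixed level $v$ and uses no data from earlier runs. It proceeds in rounds, each made of at most $2L$ *probe* episodes followed by one *main* episode. For bookkeeping, we put the index $0$ in the first group.

**Plausible occupancy measures.** Let $n_t(x)$ and $\bar p_t$ be the counts and the empirical kernel from the main episodes before round $t$. Let $B_t$ be the set of kernels $p'$ such that

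$$\Big|\sqrt{p'(s'|x)}-\sqrt{\bar p_j(s'|x)}\Big|\le2\sqrt{\iota/(n_j(x)\vee1)}\qquad\forall j\le t,\ x,\ s'.$$

Each entry of $p'$ is confined to an interval. Therefore $\mathcal Z_t=\{q^\pi(p'):\pi\text{ Markov},\ p'\in B_t\}$ is a polytope, described by the extended linear program of Efroni et al. (2020) without its cost constraints.

In round $t$ the run holds a positive $z_t\in\mathcal Z_t$, together with $\pi_t$ and $p_t\in B_t$ such that $z_t=q^{\pi_t}(p_t)$. The true occupancy measure $q_t=q^{\pi_t}(p)$ is unknown. We measure the uncertainty of the model by

$$\beta_t(x)=\min\Big\{2,\frac{9S\iota}{n_t(x)\vee1}\Big\},\qquad \varepsilon_t=\langle z_t,\beta_t\rangle .$$

**A multiscale identity.** Evaluating all the constraints of one policy to the final accuracy can take a constant fraction of the $K$ episodes, up to logarithms. We therefore estimate differences between policies.

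Let $\nu_l=2^{-l-1}$ for $0\le l<L-1$, and $\nu_{L-1}=2^{-(L-1)}$. For any sequence with $y_j=0$ for $j\le0$, and any $t\le K$,

$$y_t=\sum_{l=0}^{L-1}\nu_l\sum_{t-2^l<j\le t}(y_j-y_{j-2^l}).\tag{1}$$

Indeed, let $M_l$ be the average of the last $2^l$ terms up to $t$. The $l$-th summand is $M_l-M_{l+1}$ for $l<L-1$, and the last summand is $M_{L-1}$.

**Probes.** For a trajectory $\tau=(x_1,\dots,x_H)$, let $\pi_j(\tau)$ be the product of its action probabilities. For $j\le0$, set $\pi_j(\tau)=0$ and $z_j=q_j=0$.

In round $j$, for each $0\le l<L$, the agent executes $\pi_j$ once, and also executes $\pi_{j-2^l}$ once if $j>2^l$. These are the probes of *type* $(j,l)$. Each inspects an independent, uniformly random group. A probe $e$ with trajectory $\tau$ records

$$Y_e(x)=\nu_l\,f(\tau)\,\mathbf 1\{x\in\tau\},\qquad W_e(i)=\nu_l\,G\,\mathbf 1\{i\text{ inspected}\}\sum_{h=1}^H\varphi(x_h)D_i(x_h),$$

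where

$$f(\tau)=\frac{\pi_j(\tau)-\pi_{j-2^l}(\tau)}{\pi_j(\tau)+\pi_{j-2^l}(\tau)},\qquad \varphi(x)=\frac{z_j(x)-z_{j-2^l}(x)}{z_j(x)+z_{j-2^l}(x)}.$$

Let $\mathcal E_t$ be the set of probes whose type satisfies $t-2^l<j\le t$. We estimate $q_t(x)$ and $\langle d_i,z_t\rangle$ by

$$\hat q_t(x)=\sum_{e\in\mathcal E_t}\mathrm{clip}_\gamma(Y_e(x)),\qquad \hat d_t(i)=\sum_{e\in\mathcal E_t}\mathrm{clip}_{\gamma'}(W_e(i)).\tag{2}$$

**Confidence widths.** For a probe $e$ of type $(j,l)$, let $e^+\in\{j,j-2^l\}$ be the executed index and $e^-$ the other one. Let $P_e^\pm$ be the trajectory law of $\pi_{e^\pm}$ under the same kernel $p_{e^+}$, with $P_e^-=0$ if $e^-\le0$. Define

$$\sigma_e(x)=\sum_{\tau\ni x}\Big(\sqrt{P_e^+(\tau)}-\sqrt{P_e^-(\tau)}\Big)^2,\qquad w_t(x)=\gamma\iota+\sum_{e\in\mathcal E_t}\Big(\frac{8\sigma_e(x)}{4^l\gamma}+\frac{64\,\varepsilon_{e^+}}{2^l}\Big).\tag{3}$$

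The measures $P_e^+$, $P_e^-$ and $\sqrt{P_e^+P_e^-}$ factor over the steps, so $\sigma_e$ is computed by forward-backward recursions.

The total error of the estimates (2) is governed by the *movement* of the iterates (Lemma 7),

$$\mathrm{Mov}=\sum_{j=1}^K\sum_{l=0}^{L-1}2^{-l}\,\mathrm{Hel}(z_j,z_{j-2^l}).$$

The update in the next section is designed to keep it small.

## 4 Mirror Descent with Lagged Anchors

After the probes of round $t$, the run selects the cost that looks worst:

$$i_t\in\arg\max_{0\le i\le I}\big(\hat d_t(i)-\alpha_i\big),\qquad \hat F_t=\hat d_t(i_t)-\alpha_{i_t}.\tag{4}$$

It also penalizes the discrepancy between $z_t$ and $q_t$. Let $r_t=\mathrm{sign}(\hat q_t-z_t)$, and let $V_{t,h}$ be the value function of $\pi_t$ for the cost $r_t$ under $p_t$. For $x=(h,s,a)$, write $V_t(x)=V_{t,h}(s)$ and $p'V_t(x)=\sum_{s'}p'(s'|x)V_{t,h+1}(s')$. Set

$$\Gamma_t=|\hat q_t-z_t|+w_t,\qquad u_t=z_t+\Gamma_t,\qquad b_t=4\Gamma_t/u_t+5\kappa^2H^2\beta_t .$$

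Here $u_t$ is an upper confidence bound on $q_t$, and $b_t$ is an exploration bonus.

The main episode executes $\pi_t$ and inspects the group of $i_t$. From its trajectory $(x_1,\dots,x_H)$ we form

$$\xi_{t,h}=D_{i_t}(x_h)+\kappa\big(V_{t,h+1}(s_{h+1})-p_tV_t(x_h)\big),$$

$$\hat g_t(x)=\kappa\,(p_tV_t-V_t)(x)+\sum_{h=1}^H\frac{\mathbf 1\{x=x_h\}\,\xi_{t,h}}{u_t(x)}-b_t(x).\tag{5}$$

The next iterate is

$$z_{t+1}=\arg\min_{z\in\mathcal Z_{t+1}}\ \langle\hat g_t,z\rangle+\frac1\eta\mathrm{LB}(z,z_t)+\mu\sum_{l=0}^{L-1}2^{-l}\,\mathrm{KL}\big(z,z_{(t+1-2^l)\vee1}\big).\tag{6}$$

If $\mathcal Z_{t+1}$ has no positive point, which happens only on a failure event, the run keeps $z_t$ and $p_t$.

> **Algorithm 1: `Run`$(v)$**
>
> Set $\alpha_0=v$. Let $\pi_1$ and $p_1$ be uniform, so that $z_1$ is uniform on each layer. For $t=1,2,\dots$:
>
> 1. Execute the probes of types $(t,0),\dots,(t,L-1)$.
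> 2. Compute $\hat q_t,\hat d_t,w_t,i_t,\hat F_t$ by (2)–(4).
> 3. Execute the main episode, form $\hat g_t$ by (5), and update the counts.
> 4. Compute $z_{t+1}$ by (6), and recover $\pi_{t+1}$ and $p_{t+1}$.

A run both minimizes $F_v$ and estimates its minimum (see App. A for the proof).

> **Proposition 1 (Guarantee for a Run).** Fix $v$ and let `Run`$(v)$ continue for $K$ rounds. With probability at least $1-\delta/K$,
> $$\sum_{t=1}^K\big(F_v(q_t)-\omega(v)\big)\le R,\qquad \sum_{t=1}^K|\hat F_t-\omega(v)|\le R .$$

## 5 Level Search for CMDPs

The right level $V^\star$ is unknown. It is the smallest root of the convex function $\omega$. We approach it from below, because $F_{V^\star}\le F_v$ for $v\le V^\star$.

> **Algorithm 2: `Audit-CMDP`**
>
> Set $v_0=-1$ and $v_1=0$. For $n=0,1,\dots$, until $K$ episodes have been played:
>
> 1. Execute `Run`$(v_n)$ up to the first round $T$ with $\sum_{t\le T}\hat F_t\ge9R$.
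> 2. Set $\underline\omega_n=\big(\sum_{t\le T}\hat F_t-R\big)/T$.
> 3. If $n\ge1$, set $v_{n+1}=v_n+\dfrac{\underline\omega_n(v_n-v_{n-1})}{\frac54\underline\omega_{n-1}-\underline\omega_n}$.

If the last denominator is not positive, which again happens only on a failure event, the agent plays arbitrarily. The main result is proved in App. B.

> **Theorem 2 (Regret Bounds for `Audit-CMDP`).** Under Assumption 1, with probability at least $1-\delta$,
> $$\max\{\mathrm{Reg}_+(K;c),\mathrm{Reg}_+(K;d)\}\le\mathrm{Gap}(K)\le\widetilde O\Big(H\sqrt{\big(SAH+G\log(1+m)\big)K}+S^2AH^3(SA+H)\Big).$$
> With one constraint observed per episode, the leading term is $\widetilde O\big(H\sqrt{(SAH+I)K}\big)$.

**Remark 1 (Unobserved costs).** Take $m=1$ and let $I$ dominate the other terms. The average gap falls below $\epsilon$ after $\widetilde O(H^2I/\epsilon^2)$ episodes. By then the agent has seen at most a fraction $\widetilde O(H^2/(SA\epsilon^2))$ of the entries of the constraint matrix. For large $SA$, most entries are never observed.

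**Remark 2 (Computation).** We treat the convex program (6) as solved exactly. It has $O(S^2AH)$ variables and linear constraints, whatever $I$ is. Each round also performs $O(L)$ dynamic programming passes and changes $O(mL)$ of the numbers $\hat d_t(i)$, which can be kept in a priority queue. For $m=1$, after initialization, the work per round depends only logarithmically on $I$.

## 6 Lower Bounds for CMDPs

An MDP is a CMDP with vacuous constraints. Domingues et al. (2021) show that every algorithm has expected regret $\Omega(\sqrt{SAH^3K})$ on some MDP. Their conditions are $A\ge2$, $S=3+(A^r-1)/(A-1)\ge6$ for an integer $r\le H/3$, and $K\ge SAH$. The other leading term of Theorem 2 is also necessary (see App. C).

> **Theorem 3 (Price of Inspection).** Let $S\ge3$, $A\ge2$, $H\ge2$ and $K\ge G\log(1+m)$, with $G$ groups of exactly $m$ constraints. For every algorithm there is a strictly feasible CMDP on which, with probability at least $1/8$,
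> $$\max\{\mathrm{Reg}(K;c),\mathrm{Reg}(K;d)\}\ge\frac{H-1}{12}\sqrt{GK\log(1+m)} .$$

Thus the leading term of Theorem 2 is minimax optimal up to logarithmic factors, and allowing cancellations does not improve it. The additive rate does require an adaptive choice of what to inspect.

> **Proposition 4 (Fixed Inspection Schedules).** Let $S=H=1$, $A\ge2$ and $K\ge AG$. If the inspected groups are chosen in advance, possibly at random, then $\mathbb E\,\mathrm{Reg}(K;d)\ge\sqrt{AGK}/24$ on some feasible CMDP.

## 7 Conclusions and Summary

A cancellation-free guarantee does not require an estimate of the constraint matrix. One adaptively chosen constraint per episode suffices, and the number of constraints enters the minimax rate additively.

Three points remain open. The lower order term is large and is probably not tight. The update (6) is a convex program, and a closed-form update with the same guarantee would be preferable. Finally, Theorem 3 uses costs that are correlated along an episode, so the factor $H$ in the inspection term may be improvable when costs are independent across steps.

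## A Analysis of a Run

Fix $v$. Sums over $t$ range over $[K]$. We write $\mathbb E_e$ and $\mathbb E_t$ for expectations given the history before probe $e$ and before the main episode of round $t$. Let $\mathbb P_t$ and $\mathbb M_t$ be the trajectory laws of $\pi_t$ under $p$ and $p_t$. Put

$$\Delta_t=\|q_t-z_t\|_1,\qquad \zeta_t=\max_{0\le i\le I}|\hat d_t(i)-\langle d_i,z_t\rangle|,\qquad \psi_\gamma(y)=\min\{y^2/\gamma,|y|\}.$$

Let $q^v\in\mathcal Q$ attain $\omega(v)$. Let $p^\circ$ be $p$ mixed with the uniform kernel with weight $1/K$, and let $q^\circ$ be the occupancy measure of the uniform policy under $p^\circ$. Our comparator is

$$\bar q=(1-1/K)\,q^v+q^\circ/K .$$

All its entries are at least $1/(K^2SA)$.

### A.1 Failure Events

On the main episode of round $t$, define

$$U_t(y)=\sum_h\frac{y(x_h)\,\xi_{t,h}}{u_t(x_h)},\qquad \Xi_t=\sum_h\big(V_{t,h+1}(s_{h+1})-p_tV_t(x_h)\big)^2 .$$

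We always have $|V_t|\le H$, $|\xi_{t,h}|\le3\kappa H$ and $u_t\ge\Gamma_t\ge\gamma$. Hence $\Xi_t\le4H^3$. With $\lambda=\gamma/(16\kappa^2H^2)$, we also have $|U_t(y)|\le1/\lambda$ for $y\in[0,1]^X$.

The *good event* is that all of the following hold.

1. $|\sqrt{\bar p_t(s'|x)}-\sqrt{p(s'|x)}|\le\sqrt{\iota/(n_t(x)\vee1)}$ for all $t\le K+1$, $x$ and $s'$.
2. For every $t,x,i$, Lemma 11(c) holds for $(\pm Y_e(x))_{e\in\mathcal E_t}$ with parameters $\gamma,\iota$, and for $(\pm W_e(i))_{e\in\mathcal E_t}$ with parameters $\gamma',\iota'$.
3. Lemma 11(a) holds for $(U_t(\bar q))_t$ and for $(-U_t(z_t))_t$.
4. The first bound of Lemma 11(b) holds for $(\Xi_t)_t$, and the second holds for $(\sum_h\beta_t(x_h))_t$.

**Lemma 5 (Good Event).** The good event has probability at least $1-\delta/K$. On it, $\bar q\in\mathcal Z_t$ for all $t\le K+1$, and $\mathrm{Hel}(p(\cdot|x),p_t(\cdot|x))\le\beta_t(x)$.

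*Proof.* The binary relative entropy satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. By Chernoff's bound and a union bound over $x$, $s'$ and the sample size, item 1 fails with probability at most $2NSKe^{-\iota}$. Items 2–4 fail with probability at most $(2NK+2K+4)e^{-\iota}$. The total is at most $10NSKe^{-\iota}=\delta/K$.

Item 1 gives $p\in B_t$. It also gives $p^\circ\in B_t$, since $|\sqrt{p^\circ}-\sqrt p|\le K^{-1/2}$ entrywise. By convexity, $\bar q\in\mathcal Z_t$. The last claim follows from item 1, $p_t\in B_t$ and the triangle inequality. ∎

The rest of App. A takes place on the good event.

### A.2 Bounds of On-Policy Errors

**Lemma 6 (Model Error).** We have $\mathrm{Hel}(\mathbb P_t,\mathbb M_t)\le16\varepsilon_t$, $\ \mathrm{Hel}(q_t,z_t)\le16H\varepsilon_t$, and $\sum_t\varepsilon_t=O(S^2AH^2\iota^2)$.

*Proof.* Lemma 12(c), applied in both directions, gives $\mathrm{Hel}(\mathbb P_t,\mathbb M_t)\le16\min\{\varepsilon_t,\langle q_t,\beta_t\rangle\}$. Data processing on each layer gives $\mathrm{Hel}(q_t,z_t)\le H\,\mathrm{Hel}(\mathbb P_t,\mathbb M_t)$. Since $\beta_t\le2$, Lemma 12(a) now yields $\varepsilon_t\le66H\langle q_t,\beta_t\rangle$. By item 4,

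$$\sum_t\langle q_t,\beta_t\rangle\le2\sum_t\sum_h\beta_t(x_h)+8H\iota\le18SN\iota(2+\log K)+8H\iota .\qquad∎$$

**Lemma 7 (Tracking Error).** We have $|\hat q_t-q_t|\le w_t$ entrywise, and

$$\sum_t\|w_t\|_1\le\frac{2^{10}H}\gamma\mathrm{Mov}+O(\iota^3\Lambda),\qquad \sum_t\zeta_t\le\frac{16GH}{\gamma'}\mathrm{Mov}+2L\sum_t\Delta_t+O(\iota^3\Lambda).$$

*Proof.* We use three counting facts. Each type has at most two probes. A probe of type $(j,l)$ belongs to at most $2^l$ of the sets $\mathcal E_t$. Each policy is executed in at most $2L$ probes. For a probe of type $(j,l)$, abbreviate $\mathrm{Hel}_e=\mathrm{Hel}(z_j,z_{j-2^l})$.

*Occupancy measures.* The laws $\mathbb P_j$ and $\mathbb P_{j-2^l}$ have the same transition factors. Thus $(\mathbb P_j+\mathbb P_{j-2^l})f=\mathbb P_j-\mathbb P_{j-2^l}$, where a law with a nonpositive index is zero. By (1), $\sum_{e\in\mathcal E_t}\mathbb E_eY_e(x)=q_t(x)$.

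The variable $\psi_\gamma(Y_e(x))$ is at most $2^{-l}$, and also at most $4^{-l}f^2\mathbf 1\{x\in\tau\}/\gamma$. We pass from $\mathbb P_{e^+}$ to $\mathbb M_{e^+}=P_e^+$ by Lemmas 12(a) and 6, and then apply Lemma 12(b). This gives

$$\mathbb E_e\psi_\gamma(Y_e(x))\le\frac{4\sigma_e(x)}{4^l\gamma}+\frac{32\varepsilon_{e^+}}{2^l}.$$

Item 2 now implies $|\hat q_t-q_t|\le w_t$.

For nonzero vectors $a,a'$, the triangle inequality gives $\|a\|_2\,\big\|\frac a{\|a\|_2}-\frac{a'}{\|a'\|_2}\big\|_2\le2\|a-a'\|_2$. When $e^-\ge1$, apply this to $\sqrt{z_{e^\pm}(h,s,\cdot)}$. Writing $z(h,s)$ for the sum over actions, Lemma 12(c) gives

$$\|\sigma_e\|_1=H\,\mathrm{Hel}(P_e^+,P_e^-)\le16H\sum_{h,s}z_{e^+}(h,s)\,\mathrm{Hel}\big(\pi_{e^+}(\cdot|h,s),\pi_{e^-}(\cdot|h,s)\big)\le64H\,\mathrm{Hel}_e .$$

When $e^-\le0$ the final bound also holds, since $\|\sigma_e\|_1=H=\mathrm{Hel}_e$. The counting facts yield

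$$\sum_t\|w_t\|_1\le NK\gamma\iota+\frac{2^{10}H}\gamma\mathrm{Mov}+128NL\sum_t\varepsilon_t .$$

*Costs.* We have $\mathbb E_eW_e(i)=\nu_l\sum_xq_{e^+}(x)\varphi(x)d_i(x)$. Replacing $q_{e^+}$ by $z_{e^+}$ changes this by at most $2^{-l}\Delta_{e^+}$. After the replacement, the probes of type $(j,l)$ sum to $\nu_l\langle d_i,z_j-z_{j-2^l}\rangle$. By (1), the sum over $\mathcal E_t$ is then $\langle d_i,z_t\rangle$.

Index $i$ is inspected with probability $1/G$. By Cauchy–Schwarz,

$$\mathbb E_e[\psi_{\gamma'}(W_e(i))\mid\tau]\le\min\Big\{\frac{GH}{4^l\gamma'}\sum_h\varphi(x_h)^2,\ \frac H{2^l}\Big\}.$$

Under $\mathbb M_{e^+}$, the mean of $\sum_h\varphi(x_h)^2$ is $\langle z_{e^+},\varphi^2\rangle\le2\,\mathrm{Hel}_e$, by Lemma 12(b). Lemmas 12(a) and 6, together with item 2, give

$$\zeta_t\le\gamma'\iota'+\sum_{e\in\mathcal E_t}\Big(\frac{8GH\,\mathrm{Hel}_e}{4^l\gamma'}+\frac{64H\varepsilon_{e^+}+\Delta_{e^+}}{2^l}\Big).$$

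Summing over $t$,

$$\sum_t\zeta_t\le K\gamma'\iota'+\frac{16GH}{\gamma'}\mathrm{Mov}+128HL\sum_t\varepsilon_t+2L\sum_t\Delta_t .$$

Both claims follow from Lemma 6, $NK\gamma=H\sqrt{NK}$ and $K\gamma'\iota'=H\sqrt{GK\iota'}$. ∎

In particular, $|q_t-z_t|\le\Gamma_t$ and $\|\Gamma_t\|_1\le\Delta_t+2\|w_t\|_1$. It follows that

$$0\le u_t-q_t\le2\Gamma_t,\qquad \langle z_t,b_t\rangle\le4\Delta_t+8\|w_t\|_1+5\kappa^2H^2\varepsilon_t .\tag{7}$$

### A.3 Optimism and Stability

The vector $\hat g_t$ is an optimistic estimate of

$$g_t=d_{i_t}+\kappa\,(pV_t-V_t).$$

Put $\chi_t=(p-p_t)V_t$. Distributions satisfy $\|P-Q\|_1\le2\sqrt{\mathrm{Hel}(P,Q)}$, so $|\chi_t|\le2H\sqrt{\beta_t}$.

**Lemma 8 (Optimism).**

$$\sum_t\langle g_t,z_t-\bar q\rangle\le\sum_t\langle\hat g_t,z_t-\bar q\rangle+2\sum_t\langle z_t,b_t\rangle+O(\iota^3\Lambda).$$

*Proof.* Let $\varrho=\Gamma_t/u_t$, so that $\gamma/u_t\le\varrho\le1$. Entrywise,

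$$\mathbb E_t[\hat g_t+b_t]-g_t=(q_t/u_t-1)(d_{i_t}+\kappa\chi_t).$$

By (7), its absolute value is at most $2\varrho+2\varrho\kappa|\chi_t|\le3\varrho+4\kappa^2H^2\beta_t$.

Let $y\in\{\bar q,z_t\}$. The centered part of $\langle y,\hat g_t\rangle$ is $U_t(y)-\mathbb E_tU_t(y)$. Split

$$\xi_{t,h}=\big(D_{i_t}(x_h)+\kappa\chi_t(x_h)\big)+\kappa\big(V_{t,h+1}(s_{h+1})-pV_t(x_h)\big).$$

The square of the first part is at most $2+8\kappa^2H^2\beta_t(x_h)$. The second parts are martingale differences in $h$, with conditional variances at most $\kappa^2H^2$. We use Cauchy–Schwarz for the first parts and orthogonality for the second. Since $q_t\le u_t$ and $y\le1$,

$$\mathbb E_tU_t(y)^2\le\sum_x\frac{q_ty^2}{u_t^2}\big(4H+16\kappa^2H^3\beta_t+2\kappa^2H^2\big)\le\frac1\lambda\langle y,\varrho+H\beta_t\rangle .$$

The bias bound and $\varrho+H\beta_t$ add up to at most $b_t$. Item 3 therefore gives

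$$\sum_t\langle\bar q,\hat g_t+b_t-g_t\rangle\le\sum_t\langle\bar q,b_t\rangle+\frac\iota\lambda,\qquad \sum_t\langle z_t,g_t-\hat g_t-b_t\rangle\le\sum_t\langle z_t,b_t\rangle+\frac\iota\lambda .$$

Add these inequalities and use $\iota/\lambda=16\kappa^2\iota H\sqrt{NK}$. ∎

**Lemma 9 (Stability).** We have $\eta z_t|\hat g_t|\le1/2$ entrywise, and

$$\eta\sum_t\sum_xz_t(x)^2\hat g_t(x)^2\le\sum_t\langle z_t,b_t\rangle+O(\iota^2\Lambda).$$

*Proof.* We have $z_t\le\min\{1,u_t\}$ and $b_t\le14\kappa^2H^2$. Hence $z_t|\hat g_t|\le19\kappa^2H^2$, which gives the first claim. Also $3\eta z_t^2b_t^2\le z_tb_t$.

Under $\mathbb M_t$, the centered return $\sum_hr_t(x_h)-V_{t,1}(s_1)$ is the sum over $h$ of the martingale differences $(r_t+p_tV_t-V_t)(x_h)$ and $V_{t,h+1}(s_{h+1})-p_tV_t(x_h)$. Its variance is at most $H^2$. Consequently,

$$\langle z_t,(p_tV_t-V_t)^2\rangle\le2H^2+2H\le4H^2,\qquad \mathbb E_{\mathbb M_t}\Xi_t\le H^2 .$$

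Lemmas 12(a) and 6 give $\mathbb E_t\Xi_t\le2H^2+128H^3\varepsilon_t$. By item 4, $\sum_t\Xi_t=O(H^2K+H^3\sum_t\varepsilon_t+H^3\iota)$. Finally, by (5),

$$\eta\sum_xz_t^2\hat g_t^2\le12\eta\kappa^2H^2+6\eta(H+\kappa^2\Xi_t)+\langle z_t,b_t\rangle .$$

Sum over $t$, and use $\eta H^2K\le H\sqrt{NK}$, $\eta\kappa^2H^2\le1$ and Lemma 6. ∎

### A.4 Proof of Proposition 1

We bound $\sum_t\langle g_t,z_t-q^v\rangle$ from both sides.

**Upper bound.** Since $z_1$ is uniform on each layer, $\mathrm{KL}(\bar q,z_1)\le H\log(SA)$ and $\mathrm{LB}(\bar q,z_1)=\sum_x\log(z_1/\bar q)\le N\log(K^2SA)$. The parameters satisfy $\mu H=O(\iota\Lambda)$ and $N/\eta=O(\iota^2\Lambda)$. Replacing $\bar q$ by $q^v$ costs at most $6\kappa H^2$ in total, because $|g_t|\le3\kappa H$ and $\|\bar q-q^v\|_1\le2H/K$. Lemmas 8, 9 and 10 give

$$\sum_t\langle g_t,z_t-q^v\rangle+\mu\,\mathrm{Mov}\le3\sum_t\langle z_t,b_t\rangle+O(\iota^3\Lambda).\tag{8}$$

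**Lower bound.** By telescoping, $\langle q^v,pV_t-V_t\rangle=-V_{t,1}(s_1)=\langle z_t,p_tV_t-V_t\rangle$. Hence

$$\langle g_t,z_t-q^v\rangle=\langle d_{i_t},z_t-q^v\rangle+\kappa\langle z_t,\chi_t\rangle .$$

By the choice of $i_t$, the first term is at least

$$F_v(z_t)-2\zeta_t-\omega(v)\ge F_v(q_t)-\omega(v)-\Delta_t-2\zeta_t .$$

For the second term, telescoping and the Bellman equation of $V_t$ give the value difference identity $\langle q_t,\chi_t\rangle=\langle r_t,q_t-z_t\rangle$. By the choice of $r_t$, this is at least $\Delta_t-2\|w_t\|_1$.

To pass from $q_t$ to $z_t$, put $a=|\sqrt{q_t}-\sqrt{z_t}|$. Entrywise,

$$|q_t-z_t|\sqrt{\beta_t}\le a(2\sqrt{z_t}+a)\sqrt{\beta_t}\le(1+\sqrt2)a^2+z_t\beta_t .$$

Lemma 6 then gives $|\langle q_t-z_t,\chi_t\rangle|\le80H^2\varepsilon_t$. Altogether,

$$\langle g_t,z_t-q^v\rangle\ge F_v(q_t)-\omega(v)+(\kappa-1)\Delta_t-2\zeta_t-2\kappa\|w_t\|_1-80\kappa H^2\varepsilon_t .\tag{9}$$

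**Combining the bounds.** From (7), (8), (9), Lemma 6 and $2\kappa+24\le4\kappa$,

$$\sum_t\big(F_v(q_t)-\omega(v)\big)+(\kappa-13)\sum_t\Delta_t+\mu\,\mathrm{Mov}\le2\sum_t\zeta_t+4\kappa\sum_t\|w_t\|_1+O(\iota^4\Lambda).$$

By Lemma 7 and the choice of $\mu$, the right side is at most $\frac\mu2\mathrm{Mov}+4L\sum_t\Delta_t+O(\iota^4\Lambda)$. Since $\kappa=4L+14$,

$$\sum_t\big(F_v(q_t)-\omega(v)\big)+\sum_t\Delta_t+\frac\mu2\,\mathrm{Mov}=O(\iota^4\Lambda).$$

All three terms are nonnegative, so each obeys this bound. This proves the first claim. Lemma 7 then gives $\sum_t\zeta_t=O(\iota^5\Lambda)$. The second claim follows from

$$|\hat F_t-\omega(v)|\le\zeta_t+\Delta_t+F_v(q_t)-\omega(v).\qquad∎$$

## B Proof of Theorem 2

We may assume $G\le K$, since otherwise $\mathrm{Gap}(K)\le HK$ suffices. Then $\iota'=O(\iota\log(1+m))$, so it is enough to prove $\mathrm{Gap}(K)=\widetilde O(R)$.

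Each level is determined before its run starts. For the analysis, extend every run to $K$ rounds with additional independent episodes. There are at most $K$ runs, so with probability at least $1-\delta$, Proposition 1 holds for all of them. Its sums have nonnegative terms, so it also bounds every partial sum.

For a completed run, the stopping rule then gives

$$8R/K\le\underline\omega_n\le\omega(v_n)\le\tfrac54\,\underline\omega_n .\tag{10}$$

**The levels do not exceed $V^\star$.** The function $\omega$ is convex, being a partial minimum of a jointly convex function, and $\omega(V^\star)=0$. Initially $v_0<v_1\le V^\star$. Suppose that $v_{n-1}<v_n\le V^\star$ and that run $n$ is completed. By (10), $\omega(v_n)>0$, so $v_n<V^\star$. Convexity gives

$$\frac{\frac54\underline\omega_{n-1}-\underline\omega_n}{v_n-v_{n-1}}\ge\frac{\omega(v_{n-1})-\omega(v_n)}{v_n-v_{n-1}}\ge\frac{\omega(v_n)}{V^\star-v_n}\ge\frac{\underline\omega_n}{V^\star-v_n}>0 .$$

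Thus $v_n<v_{n+1}\le V^\star$.

**There are few runs.** Let $J_n=\underline\omega_n^2/(v_{n+1}-v_n)$. For a completed run $n\ge1$,

$$J_n=\frac{\underline\omega_n(\frac54\underline\omega_{n-1}-\underline\omega_n)}{v_n-v_{n-1}}\le\frac{25}{64}J_{n-1}.$$

Moreover, $J_0\le(H+1)^2$ and $J_n\ge(8R/K)^2/(H+1)$. So there are $O(\iota)$ runs.

**Each run is cheap.** Let $T$ be the last round that run $n$ starts. The run did not stop after round $T-1$, so $(T-1)\,\omega(v_n)\le10R$. Therefore

$$\sum_{t\le T}F_{v_n}(q_t)\le T\omega(v_n)+R\le11R+H+1\le12R .$$

Each $\pi_t$ is executed at most $2L+1$ times, and $0\le F_{V^\star}(q_t)\le F_{v_n}(q_t)$. Summing over the runs gives $\mathrm{Gap}(K)=O(\iota LR)$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

The first action leads to one of two absorbing states, *risky* or *safe*. All costs vanish at the first step. At the safe state, each step has objective cost $1$ and constraint costs $0$. At the risky state, the objective cost is $0$, and all $H-1$ costs of constraint $i$ equal one coin $\theta_i\in\{0,1\}$, tossed once per episode. The coins are independent, and every threshold is $(H-1)/2$. The safe policy is strictly feasible.

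Let $\epsilon^2=G\log(1+m)/(32K)$, so $\epsilon\le1/4$. In instance $0$ all coins are fair. In instance $i$, the coin $\theta_i$ has mean $1/2+\epsilon$. Let $y_k$ be the probability that $\pi^k$ goes to the safe state. Then

$$\mathrm{Reg}(K;c)=(H-1)\sum_ky_k\ \text{ in instance }0,\qquad \mathrm{Reg}(K;d)\ge(H-1)\sum_k(\epsilon-y_k)\ \text{ in instance }i .$$

Let $E=\{\sum_ky_k<K\epsilon/2\}$. We show that $\Pr_0(E^c)\ge1/8$, or $\Pr_i(E)\ge1/8$ for some $i$. In either case the regret is at least $(H-1)K\epsilon/2$ with probability at least $1/8$, which proves the theorem.

Suppose $\Pr_0(E)>7/8$. Choose a group whose number of inspections $M$ satisfies $\mathbb E_0M\le K/G$, and put $n=\lfloor8K/G\rfloor$. By Markov's inequality, $E'=E\cap\{M\le n\}$ satisfies $\Pr_0(E')>3/4$.

Draw the coin vectors for the successive inspections of this group in advance. The event $E'$ depends only on the first $n$ of them and on independent randomness. That randomness has the same law in instance $0$ and in the $m$ instances belonging to the group.

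On these $n$ vectors, the $\chi^2$-divergence of the uniform mixture of the $m$ instances from instance $0$ is

$$\frac{(1+4\epsilon^2)^n-1}{m}\le1 .$$

The total variation distance is therefore at most $1/2$. Hence $\Pr_i(E')>1/4$ for some $i$. ∎

### C.2 Proof of Proposition 4

Choose a constraint whose group is inspected at most $K/G$ times in expectation, and make all other costs zero. Let $\epsilon^2=AG/(32K)$, and give this constraint the threshold $1/2-\epsilon$. In instance $a$, its cost is Bernoulli with mean $1/2-\epsilon$ at action $a$, and mean $1/2$ elsewhere. Then $\mathrm{Reg}(K;d)\ge\epsilon\sum_k(1-\pi^k(a))$.

Let $\Pr_0$ be the reference law in which all these means are $1/2$. Let $M_a$ count the inspections of the constraint made while playing $a$. The relative entropy of $\Pr_0$ with respect to $\Pr_a$ is at most $4\epsilon^2\mathbb E_0M_a$. By the Pinsker and Jensen inequalities, the total variation distance averaged over $a$ is at most $\sqrt{2\epsilon^2K/(AG)}=1/4$.

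The expected violation, averaged over $a$, is thus at least $\epsilon K(1-1/A-1/4)\ge\sqrt{AGK}/24$. ∎

## D Useful Lemmas

The first lemma is the reason for the anchors in (6). It places the movement on the same side of the inequality as the regret.

**Lemma 10 (Lagged Mirror Descent).** Let $y$ be positive and lie in $\mathcal Z_t$ for all $t\le K+1$. If $\eta z_t|\hat g_t|\le1/2$ entrywise for all $t$, then

$$\sum_t\langle\hat g_t,z_t-y\rangle+\mu\,\mathrm{Mov}\le\frac{\mathrm{LB}(y,z_1)}\eta+\mu L\big(\mathrm{KL}(y,z_1)+H\big)+\eta\sum_t\sum_xz_t(x)^2\hat g_t(x)^2 .$$

*Proof.* Write $t_l=(t+1-2^l)\vee1$. First-order optimality in (6) and the three-point identity for Bregman divergences give

$$\begin{aligned}\langle\hat g_t,z_{t+1}-y\rangle\le{}&\frac1\eta\big[\mathrm{LB}(y,z_t)-\mathrm{LB}(y,z_{t+1})-\mathrm{LB}(z_{t+1},z_t)\big]\\&+\mu\sum_l2^{-l}\big[\mathrm{KL}(y,z_{t_l})-\mathrm{KL}(y,z_{t+1})-\mathrm{KL}(z_{t+1},z_{t_l})\big].\end{aligned}$$

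For $|a|\le1/2$ and $r>0$, we have $a(1-r)-(r-1-\log r)\le a-\log(1+a)\le a^2$. Apply this at each $x$ with $a=\eta z_t\hat g_t$ and $r=z_{t+1}/z_t$ to get

$$\langle\hat g_t,z_t-z_{t+1}\rangle-\frac1\eta\mathrm{LB}(z_{t+1},z_t)\le\eta\sum_xz_t^2\hat g_t^2 .$$

Add the two displays and sum over $t$. For each $l$, telescoping gives

$$\sum_t\big[\mathrm{KL}(y,z_{t_l})-\mathrm{KL}(y,z_{t+1})\big]\le2^l\,\mathrm{KL}(y,z_1),$$

and the weight $2^{-l}$ cancels the factor $2^l$. Finally, $\mathrm{KL}\ge\mathrm{Hel}$, and the terms of $\mathrm{Mov}$ with $j\le2^l$ contribute at most $H$ for each $l$. Thus $\sum_{t,l}2^{-l}\mathrm{KL}(z_{t+1},z_{t_l})\ge\mathrm{Mov}-LH$. ∎

**Lemma 11 (Martingale Bounds).** Let $(Y_n)$ be a finite sequence of bounded adapted variables, and let $\mathbb E_n$ condition on the past. Each inequality below holds with probability at least $1-e^{-\iota}$.

- (a) If $|Y_n|\le1/\lambda$, then $\sum(Y_n-\mathbb E_nY_n)\le\lambda\sum\mathbb E_nY_n^2+\iota/\lambda$.
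- (b) If $0\le Y_n\le M$, then $\sum Y_n\le2\sum\mathbb E_nY_n+M\iota$. Likewise, $\sum\mathbb E_nY_n\le2\sum Y_n+4M\iota$.
- (c) $\sum(\mathrm{clip}_\gamma(Y_n)-\mathbb E_nY_n)\le\gamma\iota+2\sum\mathbb E_n\psi_\gamma(Y_n)$.

*Proof.* Since $e^a\le1+a+a^2$ for $|a|\le1$, the process $\exp\sum(\lambda Y_n-\lambda\mathbb E_nY_n-\lambda^2\mathbb E_nY_n^2)$ is a supermartingale. Markov's inequality gives (a).

For (b), apply (a) to $Y_n$ with $\lambda=1/M$, and to $-Y_n$ with $\lambda=1/(2M)$.

For (c), apply (a) to $\mathrm{clip}_\gamma(Y_n)$ with $\lambda=1/\gamma$. Both $\mathrm{clip}_\gamma(y)^2/\gamma$ and $|\mathrm{clip}_\gamma(y)-y|$ are at most $\psi_\gamma(y)$. ∎

The last lemma collects known facts about the Hellinger distance. For part (c), see Foster et al. (2024). We include a proof for completeness.

**Lemma 12 (Hellinger Inequalities).**

- (a) If $P,Q\ge0$ and $0\le F\le M$, then $\langle P,F\rangle\le2\langle Q,F\rangle+2M\,\mathrm{Hel}(P,Q)$.
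- (b) For $a,b\ge0$ with $a+b>0$, we have $a\big(\frac{a-b}{a+b}\big)^2\le2(\sqrt a-\sqrt b)^2$.
- (c) If $P,Q$ are laws of a finite sequence with conditional kernels $P_n,Q_n$, then $\mathrm{Hel}(P,Q)\le16\,\mathbb E_P\sum_n\mathrm{Hel}(P_n,Q_n)$.

*Proof.* Part (a) follows from $P\le2Q+2(\sqrt P-\sqrt Q)^2$. Part (b) follows from $(\sqrt a+\sqrt b)^2\le2(a+b)$.

For (c), let $h_n=1-\sum\sqrt{P_nQ_n}=\frac12\mathrm{Hel}(P_n,Q_n)$, which is a function of the first $n-1$ coordinates. Put $\theta=\mathbb E_P\sum_nh_n$.

Let $Q'$ use the kernel $Q_n$ while $h_1+\dots+h_n\le1/2$, and the kernel $P_n$ afterwards. Define $h'_n$ from $P$ and $Q'$ in the same way. Then $U=\sum_nh_n'$ satisfies $U\le1/2$ and $\mathbb E_PU\le\theta$.

Let $T$ be the law with kernels $\sqrt{P_nQ_n'}/(1-h'_n)$. Then $\sqrt{PQ'}=T\prod_n(1-h_n')\ge T(1-U)\ge T/2$. For $\Delta=1-\sum\sqrt{PQ'}$, Cauchy–Schwarz gives

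$$\Delta\le\mathbb E_TU\le2\sum\sqrt{PQ'}\,U\le2\theta+2\sqrt{2\Delta\,\mathbb E_PU^2}\le2\theta+2\sqrt{\theta\Delta}.$$

Hence $\Delta\le8\theta$.

The laws $Q$ and $Q'$ agree outside $B=\{\sum_nh_n>1/2\}$, and $P(B)\le2\theta$. Therefore

$$\tfrac12\mathrm{Hel}(P,Q)\le\Delta+\sum_B\sqrt{PQ'}\le\Delta+P(B)+\sqrt{2\Delta P(B)}\le16\theta .\qquad∎$$
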